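# The Optimal Noise Tolerance of Floquet Hamiltonians in Four Symmetry Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Floquet operator $U$ is only ever known approximately. We ask how much noise in $U$ a randomized algorithm can tolerate if it must return a symmetric Hamiltonian $H$ with $\|e^{-iH}-U\|\le\varepsilon$, and if the noise may move $H$ by at most $1$ when the random seed is kept. We assume no spectral gap and use the spectral norm and exact arithmetic.

For a fixed success probability, $0<\varepsilon\le1/4$ and large matrix size $N$, we find the answer up to constant factors. It is $1/N$ for generic, complex symmetric and self-dual unitaries. For chiral unitaries with balanced grading and index zero it is $\min(1/N,\ \varepsilon/N^{2/3})$, and this becomes $\varepsilon/N^{2/3}$ when the input is the half-period propagator. Nudging a chiral unitary by an input-independent linear map within $\varepsilon$ of the identity, and then taking the principal logarithm, tolerates only $O(\varepsilon/N)$. The lower bounds hold for all measurable algorithms.

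## 1. Introduction

The Floquet Hamiltonian of a periodically driven system is usually found in two steps. One integrates the drive to get a unitary $U$, and then one looks for a Hermitian $H$, with the symmetries of the drive, such that $e^{-iH}\approx U$. (We take the period to be $1$.) The first step is never exact, so one hopes that two slightly different versions of $U$ lead to similar Hamiltonians.

Loring and Vides [14] carry out the second step with a symmetry-enforcing version of the square root iteration in [9]. This reaches classes not covered by the Schur method of [13]. They observe that forward stability is lost as the gap at $-1$ closes. For inputs with no gap they rely on round-off, or on a small random perturbation, to nudge the spectrum away from $-1$.

It is not clear how much of this loss is necessary. An algorithm that is allowed a backward error $\varepsilon$ can use any branch of the logarithm, and can choose its nudge after looking at $U$. The condition number of the principal logarithm does not constrain such an algorithm.

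We determine what this freedom is worth in four of the five classes discussed in [14]. The real orthogonal class is not treated. Throughout, the success probability is fixed, $\varepsilon\le 1/4$ and $N$ is large. With no symmetry, or with time reversal symmetry, a random branch cut is optimal and tolerates noise of order $1/N$.

With chiral symmetry the cut cannot be moved, and the optimal amplification of noise turns out to be of order
$$N+N^{2/3}/\varepsilon .$$
Input-independent linear nudges give at best $N/\varepsilon$, which is worse by a factor of order $\min(1/\varepsilon,N^{1/3})$. The term $N$ disappears if we keep the half-period propagator instead of multiplying out the full period.

The exponent $2/3$ comes from a competition between two methods. Suppose $U$ has $r$ states of each chirality at $-1$, and the rest of the spectrum is at distance of order $\varepsilon$ from $-1$. A chiral logarithm must match one set of states with the other. A Gaussian matching amplifies noise by $\sqrt{rN}/\varepsilon$. Scattering one set into the other through the rest of the system amplifies it by $N/(r\varepsilon)$. A winding number argument shows that every algorithm pays one of these two prices, and they agree at $r\approx N^{1/3}$.

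The closest earlier work concerns ill-conditioned matrices. A Gaussian perturbation of norm $\varepsilon$ lifts the least singular value of an $n\times n$ matrix to order $\varepsilon/n$ [17]; see [4] for the same dependence on $n$ with few random bits. Together with the perturbation bound of [12], this gives a polar factor that tolerates noise of order $\varepsilon/n$. We improve this to $\varepsilon/n^{2/3}$ for complex matrices and show that this is optimal.

Dereziński, Mahoney, Meyer and Musco [5] show that oblivious perturbations cannot beat the scale $1/n$. They also separate adaptive from oblivious perturbations by counting the matrix-vector products needed to solve a linear system. We measure stability with a shared seed instead, as in the Lipschitz algorithms of [11]. We know of no earlier bound on the stability of approximate structured logarithms that grows with $N$ and holds for all algorithms.

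Section 2 states the main theorem and Section 3 proves the obstructions. Section 4 constructs a stable polar factor, which Section 5 turns into a Floquet Hamiltonian.

## 2. Floquet operators, with noise

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $|X|=(X^\dagger X)^{1/2}$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$. A Gaussian matrix has independent standard complex Gaussian entries.

### 2.1 Symmetry classes

For $N=2n$ let
$$\Gamma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad X^\sharp=-JX^\top J,$$
with $n\times n$ blocks. We consider the following classes.

| Class | Unitary input | Hermitian output |
|---|---|---|
| A | any $U$ | any $H$ |
| AI | $U^\top=U$ | $H^\top=H$ |
| AII | $U^\sharp=U$ | $H^\sharp=H$ |
| AIII | $\Gamma U\Gamma=U^\dagger$ and $\operatorname{sig}(U\Gamma)=0$ | $\Gamma H=-H\Gamma$ |

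The vanishing of the signature is necessary and sufficient for a chiral logarithm to exist [14]. In class AIII we use the rank $n$ projections
$$E=\tfrac12(I+\Gamma),\qquad P=\tfrac12(I+U\Gamma).$$
Each rank $n$ projection $P$ comes from exactly one $U$.

For a drive with $\Gamma H(t)\Gamma=-H(-t)$, the propagator $Q$ over the second half of the period determines the Floquet operator [1]:
$$U=Q\Gamma Q^\dagger\Gamma,\qquad P=QEQ^\dagger. \tag{2.1}$$
In the *half-period problem* the input is an arbitrary unitary $Q$, and $U$ is defined by (2.1).

### 2.2 Reliable algorithms

An *algorithm* is a Borel map $(\omega,U)\mapsto H_\omega(U)$ whose output has the required symmetry. The seed $\omega$ is drawn from a standard probability space. We assume no continuity and no bound on the cost.

We call $H_\omega$ *$(\varepsilon,\delta)$-reliable at $U$* if

- **(a)** $\|e^{-iH_\omega(U)}-U\|\le\varepsilon$, and
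- **(b)** $\|H_\omega(U')-H_\omega(U)\|\le1$ for every $U'$ in the class with $\|U'-U\|\le\delta$.

In the half-period problem $H_\omega$ is a function of $Q$, and (b) refers to perturbations of $Q$. The reliable pairs form a coanalytic set, so they are measurable.

The *noise tolerance* $\delta_*=\delta_*(N,\varepsilon,p)$ is the supremum of those $\delta$ for which some algorithm is, at each input, $(\varepsilon,\delta)$-reliable with probability at least $p$.

**Theorem 2.1.** *Fix $0<p<1$. For $N\ge N_0(p)$ and $0<\varepsilon\le1/4$ the following hold, with implied constants depending only on $p$.*

1. *In classes A, AI and AII, $\ \delta_*\asymp 1/N$.*
2. *In class AIII, $\ \delta_*\asymp\min(1/N,\ \varepsilon/N^{2/3})$.*
3. *For the half-period problem in class AIII, $\ \delta_*\asymp\varepsilon/N^{2/3}$.*

*In each case the order is attained by an algorithm that, for every seed, is Lipschitz on all inputs with constant $C_p/\delta_*$.*

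## 3. Obstructions to stable effective Hamiltonians

In Theorems 3.2 and 3.4 we parametrize a family of inputs by $V\in\mathrm U(m)$, with Haar measure $\mu$. Suppose an algorithm is reliable with probability at least $p$ at each input. By Fubini's theorem there is a seed for which the set $S$ of reliable parameters has $\mu(S)\ge p$. We fix such a seed.

### 3.1 Rotations of small rank

Write $\mathbb C^m=\mathcal X\oplus\mathcal Y$, an orthogonal sum with dimensions $a\ge b$. Let $V$ be Haar distributed, and let $x\in\mathcal X$ and $y\in\mathcal Y$ be uniform unit vectors, all independent. For $g\in\mathrm{SU}(2)$ let $g_{x,y}$ act as $g$ on the span of $x,y$ and as the identity on its complement. We regard $\mathrm U(\mathcal X)$ and $\mathrm U(\mathcal Y)$ as subgroups of $\mathrm U(m)$.

**Lemma 3.1.** *Let $f:\mathrm U(m)\to\mathbb R$ be $1$-Lipschitz.*

1. *We have $\mathbb E\int_0^{2\pi}\big|\frac{d}{d\theta}f(Ve^{i\theta xx^\dagger})\big|\,d\theta\le2\pi/a$. Here $b=0$ is allowed.*
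2. *If $b\ge1$ and $f(Vk)=f(V)$ for all $k\in\mathrm U(\mathcal Y)$, then $\mathbb E\max_g|f(Vg_{x,y})-f(V)|\le C/\sqrt{ab}$.*

*Proof.* Convolving on the left preserves the hypotheses, so we may assume $f$ is smooth. Define the Hermitian matrix $M(V)$ by
$$\tfrac{d}{dt}f(Ve^{it\Xi})\big|_{t=0}=\operatorname{tr}(M(V)\Xi)$$
for Hermitian $\Xi$. By duality $\|M(V)\|_1\le1$. So $M=M(V)$ is a convex combination of matrices $\pm zz^\dagger$ with $\|z\|=1$. Since $\mathbb E|z^\dagger x|^{2j}\le j!/a^j$, and likewise for $y$, we get
$$\mathbb E|x^\dagger Mx|\le\frac1a,\qquad \mathbb E|x^\dagger Mx|^4\le\frac{24}{a^4},\qquad \mathbb E|x^\dagger My|^4\le\frac{4}{a^2b^2}. \tag{3.1}$$
For fixed $\theta$ and $g$, each of $Ve^{i\theta xx^\dagger}$ and $Vg_{x,y}$ is Haar distributed and independent of $(x,y)$. The first inequality in (3.1) now gives (1).

For (2), let $\phi(g)=f(Vg_{x,y})$. Its three left-invariant derivatives correspond to
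$$\Xi=xy^\dagger+yx^\dagger,\qquad i(xy^\dagger-yx^\dagger),\qquad xx^\dagger-yy^\dagger .$$
The invariance of $f$ gives $y^\dagger My=0$. Hence $\mathbb E\|\nabla\phi\|_{L^4}^4\le C/(ab)^2$, by (3.1) and $a\ge b$. As $\mathrm{SU}(2)$ has dimension $3<4$, Morrey's inequality bounds the oscillation of $\phi$ by $C\|\nabla\phi\|_{L^4}$. ∎

### 3.2 No symmetry, or time reversal symmetry

**Theorem 3.2.** *Let $0<\varepsilon\le1/4$. If an algorithm in class A, AI or AII is $(\varepsilon,\delta)$-reliable with probability at least $p$ at each input, then $p\min(\delta,1)\le C/N$.*

*Proof.* For $V\in\mathrm U(N)$ let $U(V)$ be $V$, $V^\top V$ or $V^\sharp V$, according to the class. This map is $2$-Lipschitz. Put $\gamma=\min(\delta/2,1/4)$ and suppose $p\gamma>8\pi/N$.

Apply Lemma 3.1(1) to $f=\operatorname{dist}(\cdot,S)$ with $a=N$. By Markov's inequality there are $V\in S$ and $x$ such that the whole loop $V(\theta)=Ve^{i\theta xx^\dagger}$ has distance less than $\gamma/4$ from $S$.

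Choose points $\theta_j$ around the circle, at most $\gamma/4$ apart, and choose $V_j\in S$ within $\gamma/4$ of $V(\theta_j)$. By (b), the outputs at consecutive $V_j$ differ by at most $1$. Linear interpolation gives a closed loop $H(\theta)$ of Hermitian matrices with
$$\|e^{-iH(\theta)}-U(V(\theta))\|\le1+\varepsilon+\gamma<2 .$$
These two loops of unitaries are therefore homotopic. But $\det e^{-iH(\theta)}$ has winding number $0$, while $\det U(V(\theta))$ has winding number $1$ or $2$. ∎

### 3.3 Choosing a frame

The chiral obstructions come from the difficulty of choosing a basis of the subspace $V\mathcal Y$. The choice may depend on all of $V|_{\mathcal X}$, so it is topologically possible when $b=1$, for example. The next lemma shows that it must still vary quickly.

**Lemma 3.3.** *Let $a\ge b\ge1$ and $\gamma>0$. Let $S\subset\mathrm U(m)$ be measurable and invariant under right multiplication by $\mathrm U(\mathcal Y)$. Suppose $w:S\to\operatorname{End}(\mathcal Y)$ satisfies*

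- *$w(Vk)=k^{-1}w(V)$ for $k\in\mathrm U(\mathcal Y)$,*
- *$\sigma_{\min}(w(V))\ge9/10$,*
- *$\|w(V)-w(V')\|\le3/4$ whenever $V,V'\in S$ and $\|V-V'\|\le\gamma$.*

*Then*
$$\gamma\,\mu(S)\le C\Big(\frac1{\sqrt{ab}}+\frac ba\Big).$$
*If $S$ and $w$ are also invariant under right multiplication by $\mathrm U(\mathcal X)$, the term $b/a$ can be omitted.*

*Proof.* We first build a Lipschitz substitute for the phase of $\det w$ on the open set $\Omega=\{\operatorname{dist}(\cdot,S)<\gamma/4\}$.

For $V\in\Omega$ let $S(V)=\{V'\in S:\|V'-V\|<\gamma/2\}$. The set $w(S(V))$ has diameter at most $3/4$, so its convex hull consists of invertible matrices. Let $\alpha$ be a continuous branch of $\arg\det$ on this hull. For $w,w'\in w(S(V))$ the eigenvalues of $w^{-1}(w'-w)$ have modulus less than $1$. Following the segment from $w$ to $w'$ gives $|\alpha(w')-\alpha(w)|\le\pi b/2$.

With $\lambda=4\pi b/\gamma$, we adapt McShane's extension formula and set
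$$\Phi(V)=\exp\Big(i\inf_{V'\in S(V)}\big[\alpha(w(V'))+\lambda\|V'-V\|\big]\Big).$$
This does not depend on the branch. Since $\lambda\gamma/8=\pi b/2$, points with $\|V'-V\|\ge3\gamma/8$ do not affect the infimum. So for all $V\in\Omega$ within $\gamma/16$ of a given $V_1\in\Omega$, we may take the infimum over the single set $\{V'\in S:\|V'-V_1\|<7\gamma/16\}$. Thus $\arg\Phi$ is locally $\lambda$-Lipschitz. Moreover
$$\Phi(Vk)=\Phi(V)\det k^{-1}\qquad(k\in\mathrm U(\mathcal Y)). \tag{3.2}$$

Apply Lemma 3.1(2) to $\operatorname{dist}(\cdot,S)$. With probability at least $\mu(S)-C/(\gamma\sqrt{ab})$, the whole $3$-sphere $\{Vg_{x,y}\}$ lies in $\Omega$. When it does, the loop $Ve^{i\theta xx^\dagger}e^{-i\theta yy^\dagger}$ is contractible in $\Omega$, so $\Phi$ does not wind along it. By (3.2), the loop $Ve^{i\theta xx^\dagger}$ then lies in $\Omega$ and $\Phi$ has winding number $-1$ along it.

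If $S$ and $w$ are $\mathrm U(\mathcal X)$-invariant this is impossible, since $\Phi$ is constant on that loop. That proves the last statement.

In general $\arg\Phi$ is differentiable almost everywhere on $\Omega$, with gradient of trace norm at most $\lambda$. By Fubini's theorem and (3.1), the expected variation of $\arg\Phi$ along the part of the loop $Ve^{i\theta xx^\dagger}$ lying in $\Omega$ is at most $2\pi\lambda/a$. So winding number $-1$ has probability at most $\lambda/a$. We conclude that
$$\mu(S)-\frac{C}{\gamma\sqrt{ab}}\le\frac{4\pi b}{\gamma a}.\qquad∎$$

### 3.4 Chiral symmetry

Suppose $H$ is chiral and satisfies (a). Then $K=e^{-iH/2}\Gamma$ is a Hermitian unitary with $K\Gamma K=e^{-iH}\Gamma$. Therefore $\|KEK-P\|\le\varepsilon/2$, and so
$$\|KE-PK\|\le\varepsilon/2,\qquad\|EK-KP\|\le\varepsilon/2. \tag{3.3}$$
If $H$ moves by at most $1$, then $K$ moves by at most $1/2$.

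**Theorem 3.4.** *Let $N=2n\ge4$ and $0<\varepsilon\le1/4$. If an algorithm in class AIII is $(\varepsilon,\delta)$-reliable with probability at least $p$ at each input, then*
$$p\min(\delta,1)\le C/N\qquad\text{and}\qquad p\min(\delta/\varepsilon,1)\le C/N^{2/3}.$$
*The second bound also holds for the half-period problem.*

*Proof.* For the first bound take $\mathcal X=\operatorname{ran}E$, $\mathcal Y=\ker E$ and $U(V)=V\Gamma V^\dagger\Gamma$ for $V\in\mathrm U(N)$. The input is $2$-Lipschitz in $V$ and is invariant under both $\mathrm U(\mathcal X)$ and $\mathrm U(\mathcal Y)$. For $V\in S$ put
$$w(V)=(I-E)V^\dagger K|_{\mathcal Y}=V^\dagger(I-P)K|_{\mathcal Y}.$$
For a unit vector $y\in\mathcal Y$, (3.3) gives $\|PKy\|\le\varepsilon/2$. So $\sigma_{\min}(w)^2\ge1-\varepsilon^2/4$. The last part of Lemma 3.3 applies with $a=b=n$ and $\gamma=\min(\delta/2,1/4)$, and gives the first bound.

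The map $Q\mapsto U$ is $2$-Lipschitz, so it suffices to prove the second bound for the half-period problem. Split $\mathbb C^n=\mathcal X\oplus\mathcal Y$ with $b=\lfloor n^{1/3}\rfloor$ and $a=n-b$, and let $\Pi$ project onto $\mathcal X$. Put $s=4\varepsilon$ and $D=I-(1-\sqrt{1-s^2})\Pi$. For $V\in\mathrm U(n)$ define
$$Q(V)=\begin{bmatrix}sV\Pi&-VDV^\dagger\\ D&s\Pi V^\dagger\end{bmatrix}.$$
This is unitary, it is $3s$-Lipschitz in $V$, and $Q(Vk)=Q(V)$ for $k\in\mathrm U(\mathcal Y)$. The first block column spans the range of $P$. Hence $P(0,y)=(0,y)$ for $y\in\mathcal Y$, and $\|P(z,0)\|=s\|\Pi V^\dagger z\|$ for all $z$.

Let $V\in S$, let $y\in\mathcal Y$ be a unit vector, and write $K(0,y)=(z,z')$. By (3.3) we have $\|z'\|\le\varepsilon/2$ and $\|P(z,z')\|\le\varepsilon/2$. So $\|P(z,0)\|\le\varepsilon$, which says that $\|\Pi V^\dagger z\|\le1/4$.

With $K_{12}$ the upper right block of $K$, define
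$$w(V)=(I-\Pi)V^\dagger K_{12}|_{\mathcal Y}.$$
We have shown that $\sigma_{\min}(w)^2\ge1-\frac1{64}-\frac1{16}$. Lemma 3.3 applies with $\gamma=\min(\delta/(12\varepsilon),1/4)$. Both $1/\sqrt{ab}$ and $b/a$ are at most $Cn^{-2/3}$. ∎

Theorems 3.2 and 3.4 give all the upper bounds on $\delta_*$ in Theorem 2.1.

### 3.5 Nudging without looking at the input

An invertible matrix $g$ acts on class AIII by replacing $\operatorname{ran}P$ with $g(\operatorname{ran}P)$. Call the resulting unitary $U^g$. When $g$ is unitary, this just conjugates $U\Gamma$ by $g$. The following is a chiral analogue of [5, Theorem 4.2].

**Theorem 3.5.** *Fix $0<p<1$, and let $N\ge N_0(p)$ and $0<\varepsilon\le1/4$. Let $g$ be a random matrix, independent of the input, with $\|g-I\|\le\varepsilon$. Suppose an algorithm returns $i\log U^g$, with the principal logarithm, whenever $-1\notin\sigma(U^g)$. If (b) holds with probability at least $p$ at each input, then $\delta\le C_p\varepsilon/N$.*

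*Proof.* Fix $g$. The subspace $g^{-1}(\ker E)$ is a graph $\{(A_0y,y)\}$ with $\|A_0\|\le2\varepsilon$. Draw the input by setting
$$\operatorname{ran}P=\{(2\varepsilon G_1x,\ G_2x):x\in\mathbb C^n\}$$
for independent Gaussian matrices $G_1,G_2$.

The matrix $X=2\varepsilon G_1-A_0G_2$ equals $\Sigma^{1/2}G_3$, where $G_3$ is Gaussian and $\Sigma=4\varepsilon^2I+A_0A_0^\dagger\le8\varepsilon^2I$. The variable $n\sigma_{\min}(G_3)^2$ is exponential with mean one [7]. Let $x$ be a unit vector minimizing $\|Xx\|$. Given $X$, the vector $G_2x$ is Gaussian with covariance $I-A_0^\dagger\Sigma^{-1}A_0\ge I/2$. So with probability at least $1-p/2$,
$$0<\|Xx\|/\|G_2x\|\le C_p\varepsilon/n .$$

On this event $g(\operatorname{ran}P)$ meets $\ker E$ trivially, but contains a unit vector within $C_p\varepsilon/n$ of it. In the decomposition of $U^g$ into graded $2\times2$ rotations [14], some rotation therefore has angle $\pi-\theta$ with $0<\theta\le C_p\varepsilon/n$.

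Replace that rotation by its inverse. This moves $U^g$ by at most $2\theta$, so it is produced by a change of at most $C\theta$ in $U$. It moves the principal logarithm by $2(\pi-\theta)>1$. Unless $\delta\le C_p\varepsilon/N$, Fubini's theorem gives an input at which (b) holds with probability at most $p/2$. ∎

## 4. Stable polar factors

### 4.1 Completions

Let $m\in\{n,2n\}$. We consider pairs $(A,P)$ in which $P$ is a rank $n$ projection on $\mathbb C^m$ and $A$ is an $m\times n$ contraction with $PA=A$. Write $A=\sum_j\sigma_ju_jv_j^\dagger$, where $\sigma_1\le\dots\le\sigma_n$, the $u_j$ are an orthonormal basis of $\operatorname{ran}P$, and the $v_j$ are one of $\mathbb C^n$.

A *$\kappa$-completion* of $(A,P)$ is an isometry $W$ onto $\operatorname{ran}P$ with $Wv_j=u_j$ whenever $\sigma_j\ge\kappa$. It maps the span of the remaining $v_j$ onto the span of the remaining $u_j$, so
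$$\|A-W|A|\|\le2\kappa,\qquad\|A^\dagger W-|A|\|\le2\kappa. \tag{4.1}$$

**Theorem 4.1.** *Let $0<p<1$ and $0<\kappa\le1$. There is a random map $(A,P)\mapsto W$, with values in the contractions, such that for every seed and all pairs $(A,P)$, $(A',P')$,*
$$\|W'-W\|\le C_p\Big(\frac{n^{2/3}}{\kappa}\|A'-A\|+n\|P'-P\|\Big).$$
*For each pair, $W$ is a $\kappa$-completion with probability at least $p$.*

The construction uses two cutoffs. Fix a smooth, odd, nondecreasing function $\vartheta$ that equals $0$ on $[0,1/2]$ and $\pi/2$ on $[1,\infty)$. For a matrix $X$, let $\mathsf s(X)$ be the result of applying $\sin\vartheta$ to its singular values, and let $\mathsf c(X)=\cos\vartheta(|X|)$. If $\sigma_{\min}(X)\ge1$, then $\mathsf s(X)$ is the polar factor of $X$.

A smooth function with compactly supported derivative is Lipschitz on Hermitian matrices, with a constant independent of their size. This follows from Fourier inversion and $\|e^{i\xi X}-e^{i\xi X'}\|\le|\xi|\,\|X-X'\|$. Applying it to
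$$\hat X=\begin{bmatrix}0&X\\X^\dagger&0\end{bmatrix}$$
shows that $\mathsf s$ and $\mathsf c$ are $C$-Lipschitz.

### 4.2 Gaussian matrices

We collect some standard estimates.

**Lemma 4.2.** *Let $G$ be Gaussian.*

1. *For fixed $\Delta$ and $R$, $\ \mathbb E\|\Delta GR\|^2\le C(\|\Delta\|_F^2\|R\|^2+\|\Delta\|^2\|R\|_F^2)$. If $G$ is replaced by a Haar unitary in $\mathrm U(n)$, this holds with $C/n$ in place of $C$.*
2. *If $G$ is $2r\times r$, then $\mathbb E\,\sigma_{\min}(G)^{-2}\le C/r$.*
3. *If $G$ is $n\times n$, then $\mathbb E\|G^{-1}\|\le C\sqrt n$ and $\mathbb E\operatorname{tr}|G|^{-1}\le C\sqrt n\log(2n)$.*
4. *If $G$ is $k\times k$ and $M$ is fixed, then $\mathbb P\big(\|(M+G)^{-1}\|\ge y\sqrt k\big)\le e/y^2$.*

*Proof.* (1) The Gaussian case is the Chevet–Gordon inequality together with Gaussian concentration [8, §10], applied to the real and imaginary parts. For the Haar case we use the comparison in [18]. Write $G=v|G|$, where $v$ is Haar and independent of $|G|$. Then $\mathbb E|G|=c_nI$. Hölder's inequality, with $\mathbb E\operatorname{tr}|G|^2=n^2$ and $\mathbb E\operatorname{tr}|G|^4=2n^3$, gives $c_n^2\ge n/2$. Now apply Jensen's inequality to $|G|$.

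(2) and (3). Let $G$ be $k\times l$ with $j=k-l+1\ge1$. The ordered eigenvalues of $G^\dagger G$ have density [7]
$$Z_{l,j}^{-1}\prod_i\lambda_i^{j-1}e^{-\lambda_i}\prod_{i<h}(\lambda_i-\lambda_h)^2,\qquad Z_{l,j}=\prod_{i=0}^{l-1}i!\,(i+j-1)! .$$
Bounding $(\lambda_h-\lambda_{\min})^2$ by $\lambda_h^2$ shows that $\lambda_{\min}$ has density at most $\lambda^{j-1}Z_{l-1,j+2}/Z_{l,j}$. So
$$\mathbb P(\sigma_{\min}(G)\le x)\le\binom kj\frac{x^{2j}}{j!}\le\Big(\frac{e\sqrt k\,x}{j}\Big)^{2j}.$$
Taking $k=2r$ and $j=r+1$ gives (2). The $j$th smallest singular value of an $n\times n$ matrix is at least the least singular value of its first $n-j+1$ columns. Its reciprocal therefore has mean at most $2e\sqrt n/j$, which gives (3).

(4) This is the argument of [17]. The norm of the first column of $(M+G)^{-1}$ is the reciprocal of the distance from the first row of $M+G$ to the span of the other rows. So it exceeds $y$ with probability at most $y^{-2}$. By unitary invariance the same holds for $\|(M+G)^{-1}\xi\|$ with any unit vector $\xi$. Finally, for any fixed $X$, a uniform unit vector $\xi$ satisfies $\|X\xi\|\ge\|X\|/\sqrt k$ with probability at least $(1-1/k)^{k-1}\ge1/e$. ∎

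### 4.3 Feedback

For a contraction $X$ write $D_X=(I-X^\dagger X)^{1/2}$. Given $m\times n$ matrices with $\|B\|\le1$ and $\|Z\|<1$, put
$$R=(I+B^\dagger Z)^{-1}D_B,\qquad\Psi(B,Z)=B+D_{B^\dagger}ZR,\qquad\mathcal U=\begin{bmatrix}B&D_{B^\dagger}\\D_B&-B^\dagger\end{bmatrix}.$$
The matrix $\mathcal U$ is unitary, and $\Psi$ is Potapov's Möbius transformation [16]. It agrees with $B$ wherever $B$ is isometric.

**Lemma 4.3.** *We have $I-\Psi^\dagger\Psi=R^\dagger D_Z^2R$. If $\|Z\|,\|Z'\|\le1-t$ with $0<t\le1$, then*
$$\|\Psi(B',Z')-\Psi(B,Z)\|\le\frac2t\|\mathcal U'-\mathcal U\|+\big\|D_{Z'^\dagger}^{-1}(Z'-Z)D_Z^{-1}\big\|.$$

*Proof.* Let $L=D_{B^\dagger}(I+ZB^\dagger)^{-1}$. Direct multiplication gives
$$\mathcal U\begin{bmatrix}I\\ZR\end{bmatrix}=\begin{bmatrix}\Psi\\R\end{bmatrix},\qquad\begin{bmatrix}I&LZ\end{bmatrix}\mathcal U=\begin{bmatrix}\Psi&L\end{bmatrix}.$$
Since $\mathcal U$ is unitary, we get $I-\Psi^\dagger\Psi=R^\dagger D_Z^2R$ and $I-\Psi\Psi^\dagger=LD_{Z^\dagger}^2L^\dagger$. So $D_ZR$ and $LD_{Z^\dagger}$ are contractions, and $\|R\|^2,\|L\|^2\le1/t$. The two displayed equations also give
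$$\Psi'-\Psi=\begin{bmatrix}I&L'Z'\end{bmatrix}(\mathcal U'-\mathcal U)\begin{bmatrix}I\\ZR\end{bmatrix}+L'(Z'-Z)R,$$
and the estimate follows. ∎

To control the last term in Lemma 4.3 we produce $Z$ with the map
$$\zeta(M)=M\big(I+(I+M^\dagger M)^{1/2}\big)^{-1}.$$

**Lemma 4.4.** *Let $Z=(1-t)\zeta(M)$ and $Z'=(1-t)\zeta(M')$ with $0\le t<1$. Then*
$$\big\|D_{Z'^\dagger}^{-1}(Z'-Z)D_Z^{-1}\big\|\le\tfrac12\|M'-M\|.$$
*If $M$ is injective, then $D_Z^2\le2tI+2|M|^{-1}$.*

*Proof.* Increasing $t$ multiplies each factor $D^{-1}$ by a contraction that commutes with it. So for the first claim we may take $t=0$. Write $\hat M=\sinh X$, so that $\hat Z=\tanh(X/2)$. The matrix to be estimated is a corner of
$$\sinh\tfrac{X'}2\cosh\tfrac X2-\cosh\tfrac{X'}2\sinh\tfrac X2=\frac12\int_{\mathbb R}e^{i\xi X'}(\hat M'-\hat M)e^{i\xi X}\frac{d\xi}{\cosh\pi\xi}.$$
Between eigenvectors of $X'$ and $X$, with eigenvalues $x'$ and $x$, this identity reads
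$$\sinh\frac{x'-x}2=\frac{\sinh x'-\sinh x}{2\cosh((x'+x)/2)},$$
which is true. The measure $d\xi/\cosh\pi\xi$ has mass one, so the first claim follows. (See [2] for this use of positive definite functions.) The second claim follows from $1-\tanh^2(x/2)=2/(1+\cosh x)\le2/\sinh x$ for $x>0$. ∎

The next lemma says that a wave leaves a random cavity with $r$ open channels in a time of order $n/r$. When $B$ is a partial isometry, it is a finite-size form of the inverse Wishart law for delay times of Brouwer, Frahm and Beenakker [3]; the unitary model and its Cayley transform appear in [15]. We reduce to that case by the maximum principle. The idea of making a contraction decay by multiplying it with free unitaries is also used in [6].

**Lemma 4.5.** *Let $B$ be an $n\times n$ contraction with $\dim\ker B\ge r\ge1$. Let $u$ be a Haar unitary, let $0<\rho<1$, and put $R_0=(I+\rho B^\dagger u)^{-1}D_B$. Then*
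$$\mathbb E\|R_0\|_F^2\le n,\qquad\mathbb E\|R_0\|^2\le Cn/r.$$

*Proof.* For $T$ of spectral radius less than one, let
$$\mathcal P(T)=(I-T)^{-1}+(I-T^\dagger)^{-1}-I=(I-T)^{-1}(I-TT^\dagger)(I-T^\dagger)^{-1}.$$
With $T=-\rho B^\dagger u$ we have $R_0R_0^\dagger\le\mathcal P(T)$. Averaging over the phase of $u$ gives $\mathbb E\,\mathcal P(T)=I$, which proves the first bound.

For the second we estimate $\mathbb E\lambda_{\max}\mathcal P(T)$. The case $r=n$ is trivial, so let $r<n$. By Haar invariance we may take $T=\rho\operatorname{diag}(b_1,\dots,b_{n-r},0,\dots,0)u$.

Let the $b_j$ range over the closed unit disc. Then $\lambda_{\max}\mathcal P(T)$ is continuous and is a supremum of functions harmonic in each $b_j$. So its mean is subharmonic in each $b_j$, and is largest at a point where all $|b_j|=1$. By Haar invariance it has the same value at all such points. Thus
$$\mathbb E\lambda_{\max}\mathcal P(T)\le\mathbb E\lambda_{\max}\mathcal P(\rho\Pi u),$$
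where $\Pi$ is a projection of rank $n-r$.

Almost surely $u$ has no eigenvector in $\operatorname{ran}\Pi$, and then $\Pi u$ has spectral radius less than one. In that case $\mathcal P(\rho\Pi u)$ is a Poisson average of the matrices $\mathcal P(e^{i\theta}\Pi u)$. So it suffices to bound the mean of
$$\lambda_{\max}\mathcal P(\Pi u)=\|R_1\|^2,\qquad R_1=(I-\Pi u)^{-1}(I-\Pi).$$

Write $(I-u)^{-1}=\frac12(I+i\Xi)$. The Hermitian matrix $\Xi$ has density proportional to $|\det(I+i\Xi)|^{-2n}$ [10]. Decompose it over $\ker\Pi\oplus\operatorname{ran}\Pi$, and define $X$, by
$$\Xi=\begin{bmatrix}\alpha&\beta^\dagger\\\beta&\eta\end{bmatrix},\qquad X=\beta(I+i\alpha)^{-1}.$$
Let $y\in\ker\Pi$ and $x=R_1y$. Then $(I-\Pi)x=y$, and $z=(I-u)x$ lies in $\ker\Pi$. From $x=\frac12(I+i\Xi)z$ we get $y=\frac12(I+i\alpha)z$ and $\Pi x=iXy$. Hence $\|R_1\|^2=1+\|X\|^2$.

Taking a Schur complement,
$$\det(I+i\Xi)=\det(I+i\alpha)\,\det(I+XX^\dagger)\,\det(I+i\eta'),$$
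where
$$\eta'=(I+XX^\dagger)^{-1/2}(\eta-X\alpha X^\dagger)(I+XX^\dagger)^{-1/2}.$$
In the variables $(\alpha,X,\eta')$, Lebesgue measure acquires a factor $\det(I+XX^\dagger)^{n-r}$ times a function of $\alpha$. So $X$ has density proportional to $\det(I+X^\dagger X)^{-(n+r)}$.

This is also the density of $G_1\Sigma^{-1/2}$, where $\Sigma=G_2^\dagger G_2$ and $G_1,G_2$ are independent Gaussian matrices of sizes $(n-r)\times r$ and $2r\times r$. Indeed, that density is proportional to
$$\int_{\Sigma>0}(\det\Sigma)^{n}e^{-\operatorname{tr}\Sigma(I+X^\dagger X)}\,d\Sigma\ \propto\ \det(I+X^\dagger X)^{-(n+r)}.$$
Parts (1) and (2) of Lemma 4.2 now give $\mathbb E\|X\|^2\le Cn/r$. ∎

### 4.4 The algorithm

Let $\Lambda\ge2$ be a constant, to be chosen in terms of $p$. Put
$$r=\lceil n^{1/3}\rceil,\qquad t=\frac r{\Lambda n},\qquad\nu=\frac1{\Lambda\sqrt r}.$$

> **Algorithm 1.** A Lipschitz completion.
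>
> **Input:** a pair $(A,P)$.
> **Seed:** an $m\times n$ Gaussian $G$, and an independent $\tau$ uniform in $[\kappa/4,\kappa/2]$.
> **Output:** a contraction $W$.
>
> 1. If $\|G\|>\Lambda\sqrt n$, return $0$.
> 2. $B\leftarrow\mathsf s(A/\kappa)$ and $Z\leftarrow(1-t)\,\zeta(\Lambda\sqrt n\,PG)$.
> 3. $W_{\rm I}\leftarrow\mathsf s(2\Psi(B,Z))$.
> 4. $T\leftarrow\mathsf s(8A/\kappa)+\nu\,\mathsf c(4A^\dagger/\kappa)\,PG\,\mathsf c(4A/\kappa)$.
> 5. $W_{\rm II}\leftarrow\mathsf s(4\Lambda^2rT)$.
> 6. $\varphi\leftarrow$ the point of $[0,1]$ nearest to $1-\Lambda(\sigma_r-\tau)/\kappa$.
> 7. Return $W=\varphi W_{\rm I}+(1-\varphi)W_{\rm II}$.

Here $\sigma_r$ is the $r$th smallest singular value of $A$. So feedback is used when $A$ has many small singular values, and a Gaussian block is used when it has few.

*Proof of Theorem 4.1.*

**The Lipschitz bound.** We may assume $\|G\|\le\Lambda\sqrt n$. The blocks of $\mathcal U$ are $B$, $-B^\dagger$, $\mathsf c(A/\kappa)$ and $\mathsf c(A^\dagger/\kappa)$. So Lemmas 4.3 and 4.4 give
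$$\|W_{\rm I}'-W_{\rm I}\|\le\frac{C\Lambda n}{r\kappa}\|A'-A\|+C\Lambda^2n\|P'-P\|.$$
Since $\nu\|G\|\le\sqrt{n/r}$, we also have
$$\|W_{\rm II}'-W_{\rm II}\|\le C\Lambda^2\sqrt{rn}\,\Big(\frac{\|A'-A\|}\kappa+\|P'-P\|\Big).$$
Both matrices are contractions, and $\varphi$ is $(\Lambda/\kappa)$-Lipschitz in $A$. The bound follows because $n/r$ and $\sqrt{rn}$ are at most $Cn^{2/3}$.

Now fix $(A,P)$. We analyze $W_{\rm I}$ and $W_{\rm II}$ for unconditioned $G$, and account for step 1 at the end.

**Many small singular values.** Suppose $\sigma_r\le\kappa/2$, so that $\dim\ker B\ge r$. The matrices $B$, $Z$ and $\Psi$ map into $\operatorname{ran}P$, which we identify with $\mathbb C^n$. Then $PG$ is a square Gaussian matrix. So $Z=uY$, where $u$ is Haar and $Y=|Z|$ is independent of $u$, with a law invariant under unitary conjugation. Put $\Delta=D_Z=(I-Y^2)^{1/2}$ and $\rho=1-t$.

Condition on $Y$ and consider
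$$\mathbb E_u\|\Delta(I+B^\dagger uY)^{-1}D_B\|^2 .$$
Keep $\Delta$ fixed, and replace the eigenvalues of $Y$ inside the inverse by complex variables of modulus at most $\rho$. The result is continuous and subharmonic in each variable. When all the variables have modulus $\rho$, the matrix $uY$ has the law of $\rho u$. So the maximum principle gives
$$\mathbb E\|\Delta R\|^2\le\mathbb E\|\Delta R_0\|^2,$$
with $R_0$ as in Lemma 4.5.

The matrix $\Delta$ is independent of $R_0$ and has a conjugation-invariant law. So we may insert an independent Haar unitary between them. Lemmas 4.2(1) and 4.5 give
$$\mathbb E\|\Delta R\|^2\le C\Big(\frac{\mathbb E\|\Delta\|_F^2}r+\mathbb E\|\Delta\|^2\Big).$$
By Lemmas 4.4 and 4.2(3),
$$\mathbb E\|\Delta\|^2\le2t+\frac C\Lambda,\qquad\mathbb E\|\Delta\|_F^2\le2tn+\frac{C\log(2n)}\Lambda\le\frac{Cr}\Lambda .$$
Thus $\mathbb E\|I-\Psi^\dagger\Psi\|=\mathbb E\|\Delta R\|^2\le C/\Lambda$.

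With probability at least $1-C/\Lambda$ we therefore have $\sigma_{\min}(\Psi)\ge1/2$, and $W_{\rm I}$ is the polar factor of $\Psi$. If $\sigma_j\ge\kappa$, then $D_Bv_j=0$ and so $\Psi v_j=u_j$. As $\Psi$ is a contraction, its polar factor also sends $v_j$ to $u_j$. So $W_{\rm I}$ is a $\kappa$-completion.

**Few small singular values.** Suppose $\sigma_r\ge\kappa/4$. In the bases $(v_j)$ and $(u_j)$ we have $T=T_0\oplus I$, where $T_0$ involves the fewer than $r$ indices with $\sigma_j<\kappa/4$. It has the form
$$T_0=\operatorname{diag}(b_j)+\nu\operatorname{diag}(\chi_j)\,G_0\operatorname{diag}(\chi_j),$$
with $G_0$ Gaussian and $b_j,\chi_j\in[0,1]$.

Split these indices into two blocks, either of which may be empty. The first has $\sigma_j\le\kappa/8$, and there $\chi_j=1$. On the second, $b_j=1$. With probability at least $1-C/\Lambda$ we have $\nu\|G_0\|\le1/2$. The blocks of $T_0$ then satisfy $\|T_{22}^{-1}\|\le2$ and $\|T_{12}\|,\|T_{21}\|\le1/2$.

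The Schur complement $T_{11}-T_{12}T_{22}^{-1}T_{21}$ is $\nu$ times the sum of a Gaussian matrix and a matrix independent of it. By Lemma 4.2(4), its inverse has norm at most $\Lambda\sqrt r/\nu=\Lambda^2r$ with probability at least $1-e/\Lambda^2$. When both events occur, block inversion gives
$$\|T_0^{-1}\|\le2+2\Lambda^2r\le4\Lambda^2r .$$
Then $W_{\rm II}$ is the polar factor of $T_0\oplus I$, which is a $\kappa$-completion.

**The switch.** With probability at least $1-4/\Lambda$ we have $\varphi\in\{0,1\}$. If $\varphi=1$ then $\sigma_r\le\kappa/2$, and if $\varphi=0$ then $\sigma_r\ge\kappa/4$. Step 1 returns $0$ with probability at most $C/\Lambda$. The total failure probability is at most $C/\Lambda$, which is less than $1-p$ for large $\Lambda$. ∎

This also settles the corresponding question for the polar decomposition.

**Corollary 4.6.** *Take the complex $n\times n$ contractions $A$ as inputs. Call an output $W$ reliable if it is unitary, satisfies $\|A-W|A|\|\le\varepsilon$, and moves by at most $1/2$ when $A$ moves by at most $\delta$. For fixed $0<p<1$, $n\ge n_0(p)$ and $0<\varepsilon\le1/4$, the noise tolerance is of order $\varepsilon/n^{2/3}$.*

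*Proof.* For the algorithm, use Theorem 4.1 and (4.1) with $P=I$ and $\kappa=\varepsilon/2$.

For the obstruction take $A=4\varepsilon V\Pi$, with $\Pi$ as in the proof of Theorem 3.4. A reliable output has $\|(V-W)\Pi\|\le1/4$. For a unit vector $y\in\mathcal Y$ this gives
$$\|\Pi V^\dagger Wy\|=\|\Pi(V-W)^\dagger Wy\|\le1/4 .$$
Apply Lemma 3.3 to $w(V)=(I-\Pi)V^\dagger W|_{\mathcal Y}$ with $\gamma=\min(\delta/(4\varepsilon),1/4)$. ∎

## 5. Stable symmetry preserving logarithms

We now give the algorithms that complete the proof of Theorem 2.1. An $L$-Lipschitz algorithm satisfies (b) with $\delta=1/L$.

### 5.1 No symmetry, or time reversal symmetry

Here the familiar device of a random branch cut is enough.

**Theorem 5.1.** *Let $0<p<1$. In classes A, AI and AII there is an algorithm that is $C_pN$-Lipschitz for every seed and that, at each input, satisfies $e^{-iH}=U$ with probability at least $p$.*

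*Proof.* Let $\eta=\pi(1-p)/N$. Convolve the principal argument on the circle with a fixed even smooth bump of mass one, rescaled to have support in $[-\eta,\eta]$. We get a real function $h(z)=\sum_k h_kz^k$ with $h(e^{i\theta})=\theta$ for $|\theta|<\pi-\eta$. Its coefficients satisfy $|kh_k|\le C/(1+\eta^2k^2)$. So $h$ is Lipschitz on unitaries, with constant at most $\sum_k|kh_k|\le C/\eta$.

For a uniformly random angle $\phi$, return
$$H=-\phi I-h(e^{-i\phi}U).$$
This is Hermitian and is a Laurent series in $U$, so it has the required symmetry. We have $e^{-iH}=U$ unless an eigenvalue of $U$ lies within angle $\eta$ of $-e^{i\phi}$. That has probability at most $N\eta/\pi=1-p$. ∎

### 5.2 Chiral symmetry

**Theorem 5.2.** *Let $0<p<1$ and $0<\varepsilon\le1/4$. In class AIII there is an algorithm that is $C_p(N+N^{2/3}/\varepsilon)$-Lipschitz for every seed and that, at each input, satisfies (a) with probability at least $p$. For the half-period problem the same holds with Lipschitz constant $C_pN^{2/3}/\varepsilon$.*

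*Proof.* Let $\iota:\mathbb C^n\to\mathbb C^{2n}$ be the inclusion onto $\operatorname{ran}E$, and let $A=P\iota$. Fix a smooth, compactly supported real function $q$ with $q(\cos\theta)=\theta/\sin\theta$ for $0\le\theta\le\pi/2$. Given a $2n\times n$ contraction $W$ with upper and lower blocks $W_1$ and $W_2$, define
$$X=W_2\,q\Big(\frac{W_1+W_1^\dagger}2\Big),\qquad\mathcal K=\begin{bmatrix}0&-X^\dagger\\X&0\end{bmatrix},\qquad H=2i\mathcal K .$$
This $H$ is Hermitian, anticommutes with $\Gamma$, and is $C$-Lipschitz in $W$.

Suppose $W$ is a $\kappa$-completion of $(A,P)$, and let $\Theta=\arccos|A|$. Below, $O(\kappa)$ denotes a matrix of norm at most $C\kappa$. By (4.1),
$$W_1=A^\dagger W=\cos\Theta+O(\kappa).$$
Since $W_2^\dagger W_2=I-W_1^\dagger W_1$, we find that $X=W_2\,q(\cos\Theta)+O(\kappa)$ and $X^\dagger X=\Theta^2+O(\kappa)$.

Both $\cos x$ and $\operatorname{sinc}x=(\sin x)/x$ are entire functions of $x^2$. Therefore
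$$e^{\mathcal K}\iota=\begin{bmatrix}\cos|X|\\X\operatorname{sinc}|X|\end{bmatrix}=\begin{bmatrix}\cos\Theta\\W_2\end{bmatrix}+O(\kappa)=W+O(\kappa).$$
So $e^{\mathcal K}Ee^{-\mathcal K}=WW^\dagger+O(\kappa)=P+O(\kappa)$, and
$$e^{-iH}\Gamma=e^{\mathcal K}\Gamma e^{-\mathcal K}=U\Gamma+O(\kappa).$$
Taking $\kappa$ to be a small constant multiple of $\varepsilon$ gives (a).

When the input is $U$, we get $W$ from Theorem 4.1 with $m=2n$. Both $A$ and $P$ are $\frac12$-Lipschitz in $U$, which gives the first claim.

When the input is $Q$, we apply Theorem 4.1 with $m=n$ to the pair $(\iota^\dagger Q^\dagger\iota,\ I)$. Call the result $W_0$ and put $W=Q\iota W_0$. Since $A=Q\iota(\iota^\dagger Q^\dagger\iota)$, this $W$ is a $\kappa$-completion of $(A,P)$ whenever $W_0$ is a $\kappa$-completion. The projection passed to Algorithm 1 is now constant, so the term $n\|P'-P\|$ does not appear. ∎

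**Remark 5.3.** These algorithms use a bounded number of singular value or spectral decompositions, matrix products and linear solves, and the output does not depend on the bases those routines return. We have analyzed their sensitivity to the input only. We have not studied their internal rounding errors or optimized the constants.
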